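# From Spectrum to Subsystems: Identifiability of Quantum Boltzmann Machines under Arbitrary Mixing

Claude

*Autonomous unpublished manuscript*

## Abstract

A quantum Boltzmann machine explains a state through pairwise interactions among qubits. Methods for learning one assume that the qubits are known. We ask whether the model can be recovered when the qubits are latent and the state is seen through an unknown unitary transformation. Only the spectrum of the Hamiltonian survives such mixing. Cotler, Penington and Ranard conjectured that the spectrum nevertheless determines a generic local Hamiltonian. We prove their conjecture for pairwise Hamiltonians on every sufficiently large number of qubits. We first show that local identifiability fails only in codimension at least two, which lets uniqueness spread from one model to almost all models. We then construct an identifiable model by perturbing a classical Boltzmann machine. Almost every model is therefore determined by a single state, up to single-qubit basis changes, relabeling and transposition, and can be estimated at the parametric rate.

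## 1 Introduction

Energy-based models describe a complex system by interactions among a few variables at a time. Quantum Boltzmann machines carry this description over to quantum data, with a pairwise Hamiltonian as the energy (Kieferová & Wiebe, 2017; Amin et al., 2018). The description is compact only in the right variables. If the data have passed through an unknown circuit, the interactions among the observed qubits can be of every order.

Recovering the latent description is a question of identifiability. Two models may generate exactly the same observations while disagreeing about their interactions, and then no amount of data separates them. For classical continuous variables this is the rule, since independent latents under arbitrary invertible mixing are not identifiable (Hyvärinen & Pajunen, 1999; Locatello et al., 2019). Positive results add auxiliary variables (Hyvärinen et al., 2019) or restrict the mixing (Buchholz et al., 2022; Zheng et al., 2022).

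Quantum learning theory has mostly taken the variables as given. Local Hamiltonians can be learned from an eigenstate (Qi & Ranard, 2019) or from Gibbs states (Anshu et al., 2021; Bakshi et al., 2024), provided the learner can measure the qubits in which the Hamiltonian is local. Yet a Hilbert space has many decompositions into qubits (Zanardi et al., 2004). Cotler et al. (2019) conjectured that locality selects one, in the sense that almost every $k$-local Hamiltonian is determined by its spectrum. They reduced the conjecture to the existence of a suitable example, and found one numerically within a class of small translation-invariant chains. They left open the construction of examples for growing systems. This leaves the following question:

<p align="center"><i>Is a pairwise quantum model identifiable from one state under arbitrary unitary mixing?</i></p>

**Contributions.** We answer affirmatively for almost every pairwise Hamiltonian on $n\ge10^5$ qubits. Our first result bounds the set on which the spectrum fails to determine the model locally, and shows that one identifiable model then suffices (*Section 3*). Our second result supplies that model (*Section 4*). We classify all quantum competitors of an open family of classical models, and remove their remaining ambiguity with weak off-diagonal interactions. To our knowledge, this is the first unconditional proof of the conjecture for the class of all $k$-local Hamiltonians with any $k\ge2$.

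## 2 Preliminaries

Let $X_i,Y_i,Z_i$ be the Pauli operators on qubit $i$. The model class $\mathcal S$ is the real span of the operators $\sigma_i$ and $\sigma_i\tau_j$, with $\sigma,\tau\in\{X,Y,Z\}$ and $i<j$. Its dimension is $d=3n+9\binom n2$. We assume $n\ge10^5$ throughout. The learner receives copies of

$$\rho=U\,\frac{e^{-H}}{\operatorname{tr}e^{-H}}\,U^\dagger ,$$

where both $H\in\mathcal S$ and the $2^n\times2^n$ unitary $U$ are unknown. Since elements of $\mathcal S$ are traceless, another $H'\in\mathcal S$ can generate the same $\rho$ exactly when it is isospectral to $H$. We write $\lambda(H)$ for the sorted eigenvalues.

Let $G$ be the compact group generated by conjugation with single-qubit unitaries, permutations of qubits, and transposition.

**Definition 1 (Identifiable model).** $H\in\mathcal S$ is *identifiable* if every $H'\in\mathcal S$ with $\lambda(H')=\lambda(H)$ lies in $G\cdot H$.

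**Remark 1 (Why this equivalence?).** The group $G$ preserves both $\mathcal S$ and the spectrum, so no learner can resolve it. It plays the role of permutations and component-wise maps in nonlinear ICA. Once a representative $H$ is fixed, $\rho$ determines $U$ up to unitaries that commute with $H$, and these also leave the data unchanged.

## 3 Learning the Hamiltonian Locally

We begin with competitors close to the truth. The spectrum is encoded by the polynomial map

$$\chi(H)=(\operatorname{tr}H,\operatorname{tr}H^2,\dots,\operatorname{tr}H^{2^n}).$$

Single-qubit unitaries account for $3n$ directions, which leaves $r=d-3n$ parameters.

### 3.1 Characterization of Degenerate Models

**Definition 2 (Regular model).** $H\in\mathcal S$ is *regular* if the Jacobian of $\chi$ at $H$ has rank $r$, and $H$ commutes with no nonzero real combination of the $\sigma_i$.

Near a regular model, isospectral Hamiltonians differ by single-qubit unitaries.

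**Theorem 1.** *The set of $H\in\mathcal S$ that are isospectral to a non-regular model is closed, semialgebraic, and of codimension at least two.*

**Proof Sketch.** A hypersurface of rank-deficient models would be a complex cone, so it would meet every complex plane away from the origin. We choose a plane of classical Hamiltonians on a sparse graph. In perturbation theory, the contribution of each qubit has Fourier support concentrated on its neighborhood. Neighborhoods barely overlap, so different contributions cannot cancel. This gives full rank on a punctured two-dimensional disc around every nonzero point of the plane, and no hypersurface can pass through such a point (Appendix A.4).

**Implication.** Almost every model has only finitely many inequivalent competitors. The bound on the codimension gives more, because a set of codimension two cannot divide the parameter space into regions that behave differently.

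### 3.2 Propagating Uniqueness

**Proposition 1.** *If one model is regular and identifiable, then so is every model outside a proper algebraic subset of $\mathcal S$.*

**Proof Sketch.** Consider a competitor that persists on an open set of models, and continue it along a path that avoids the set of Theorem 1. It cannot escape to infinity, because the spectrum fixes the norm of a Hermitian matrix. It cannot disappear or merge with the truth, because both remain regular. It therefore reaches a neighborhood of the identifiable model, which is impossible (Appendix A.5).

## 4 Learning the Hamiltonian Globally

It remains to exclude all competitors of one regular model, including distant ones.

### 4.1 Identifiability with a Classical Model

Introduce a reference spin $x_0$ and write $Z_i=x_0x_i$, where $x\in\{\pm1\}^{n+1}$ is taken up to a global sign. The diagonal elements of $\mathcal S$ are the classical Boltzmann machines

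$$E_J(x)=\sum_{0\le i<j\le n}J_{ij}x_ix_j .$$

Every permutation $\pi$ of $\{0,\dots,n\}$ gives an isospectral model $E_{\pi J}$. For generic $J$, the permutations that move $0$ give inequivalent models. On an open set, these are the only competitors.

**Proposition 2.** *There is a nonempty open set of real $J$ such that every $H'\in\mathcal S$ isospectral to $E_J$ lies in $G\cdot E_{\pi J}$ for some $\pi$.*

**Proof Sketch.** Up to $G$, the model with all $J_{ij}=1$ is the unique maximizer of the top eigenvalue among models of its norm. Near it, a second-order inequality forces every competitor of a classical model to conserve magnetization. The levels with at most three flipped spins then determine the competitor (Appendix A.6).

### 4.2 From Classical to Quantum

Off-diagonal interactions distinguish the reference spin, which is the only spin they cannot flip.

**Proposition 3.** *There is a model in $\mathcal S$ that is regular and identifiable.*

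**Proof Sketch.** We add single-flip terms of size $t$ and double-flip terms of size $t^2$ to a model from Proposition 2. The eigenvalues at order $t^2$ identify the reference spin, and determine the single-flip terms up to a rotation or reflection at each qubit. Order $t^4$ forces the reflections to agree and determines the double-flip terms (Appendix A.7).

Combining Propositions 1 and 3 gives our main result.

**Theorem 2.** *Let $n\ge10^5$. Every $H\in\mathcal S$ outside a proper algebraic subset is identifiable. For each such $H$ there is a constant $C_H$ with*

$$\min_{g\in G}\|H'-g\cdot H\|\le C_H\,\|\lambda(H')-\lambda(H)\|\qquad\text{for all }H'\in\mathcal S .$$

**Implication.** Coefficients drawn from any density give an identifiable model with probability one. Genericity is required only of the truth. The mixing and the competing pairwise model are arbitrary. The inequality also justifies a simple estimator.

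**Algorithm 1 (Estimation from the spectrum).**

1. From $m$ copies of $\rho$, compute the empirical Young diagram estimate $\hat p$ of its eigenvalues.
2. Center and sort the numbers $-\log\max(\hat p_j,1/m)$ to obtain $\hat\lambda$.
3. Return a minimizer $\hat H$ of $\|\lambda(H')-\hat\lambda\|$ over $H'\in\mathcal S$.

**Corollary 1.** *For $H$ as in Theorem 2 and every $U$, $\min_{g\in G}\|\hat H-g\cdot H\|=O_P(m^{-1/2})$.*

## 5 Conclusion and Discussion

Pairwise structure alone identifies a generic quantum Boltzmann machine under arbitrary unitary mixing. This settles the conjecture of Cotler et al. for $k=2$ and all large numbers of qubits.

We do not treat $k\ge3$ or small systems, and we have not optimized the threshold $10^5$. Models on a prescribed sparse graph form a null set in $\mathcal S$ and need a separate argument. Our guarantee is also statistical only. Algorithm 1 is not efficient, and the constant in Corollary 1 depends on $H$ and may be at least exponential in $n$.

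## Impact Statement

This work is theoretical, and we foresee no direct societal risk from it.

# Appendices

## A Proofs

### A.1 Notation and Perturbation Expansion

We represent basis states with $x_0=1$. Affine functions of $x_1,\dots,x_n$ are then identified with linear forms in $x_0,\dots,x_n$.

| Symbol | Meaning |
|---|---|
| $\mathcal S_{\mathbb C}$ | Complex span of $\mathcal S$ |
| $x^i,\ x^{ij}$ | $x$ with spin $i$, or spins $i$ and $j$, flipped |
| $\ell_i$ | Local field $\sum_{j\ne i}J_{ij}x_j$ |
| $\Delta_i$ | $E_J(x)-E_J(x^i)=2x_i\ell_i$ |
| $\Delta_{ij}$ | $E_J(x)-E_J(x^{ij})=\Delta_i+\Delta_j-4J_{ij}x_ix_j$ |
| $\mathcal P_m$ | Functions of Fourier degree at most $m$ on the cube in use |

A cube $\Omega$ is *admissible* for a complex $J$ if it is obtained by fixing at most four of $x_1,\dots,x_n$, and $E_J(x)$ is a simple eigenvalue of $E_J$ for every $x\in\Omega$. On such a cube, $\ell_i$ and $\Delta_{ij}$ never vanish. Define the function space

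$$\mathcal U=\sum_{i=0}^n\mathcal P_5/\ell_i^3 .$$

For $t\neq0$, every element of $\mathcal S_{\mathbb C}$ can be written uniquely as

$$H=E_J+tV+t^2(e+\Gamma),\qquad V=\sum_i(X_ia_i+Y_ib_i),\qquad \Gamma=\sum_{i<j}\Gamma_{ij}. \tag{1}$$

Here $a_i,b_i$ are affine in the $Z_j$ with $j\ne i$, the term $e$ is diagonal, and $\Gamma_{ij}$ is a combination of the $\sigma_i\tau_j$ with $\sigma,\tau\in\{X,Y\}$. Put $p=(V,e,\Gamma)$ and $q_i=a_i^2+b_i^2$.

For $x\in\Omega$, the eigenvalue $\lambda_x$ near $E_J(x)$ is analytic in $(t,p)$ near $t=0$. The Brillouin–Wigner formula expresses $\lambda_x-E_J(x)$ as a sum over closed walks from $x$ that avoid $x$ in between. Each walk contributes its product of entries of $H-E_J$, divided by $\lambda_x-E_J(y)$ for each intermediate state $y$. A closed walk has an even number of single flips. Hence $\lambda_x=E_J(x)+t^2\Lambda_2+t^4\Lambda_4+O(t^6)$, where

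$$\Lambda_2=e+\sum_i\frac{q_i}{\Delta_i},\tag{2}$$

$$\Lambda_4=\sum_i\Big[\frac{q_i\,(e(x^i)-e(x))}{\Delta_i^2}-\frac{q_i^2}{\Delta_i^3}\Big]+\sum_{i<j}\Big[R_{ij}(V)+L_{ij}(V,\Gamma_{ij})+\frac{\langle x|\Gamma_{ij}^2|x\rangle}{\Delta_{ij}}\Big].\tag{3}$$

The pair terms are as follows.

- $R_{ij}$ is the sum over four-step walks that flip each of $i,j$ twice, minus $q_iq_j(\Delta_i^{-2}\Delta_j^{-1}+\Delta_i^{-1}\Delta_j^{-2})$.
- $L_{ij}$ is the sum over the six walks that use a flip of $i$, a flip of $j$, and $\Gamma_{ij}$. It is linear in $\Gamma_{ij}$.
- $\langle x|\Gamma_{ij}^2|x\rangle$ depends on $x$ only through $x_ix_j$.

In $R_{ij}$ and $L_{ij}$ the denominators are evaluated at $\lambda_x=E_J(x)$.

Both $\Lambda_2$ and the first sum in (3) lie in $\mathcal U$. Therefore

$$\Phi(t,p)=\big(t^{-2}(\lambda_x-E_J(x))_{x\in\Omega},\ \ t^{-4}(\lambda_x-E_J(x))_{x\in\Omega}\bmod\mathcal U\big)$$

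extends analytically to $t=0$, with $\Phi(0,p)=(\Lambda_2,\ \Lambda_4\bmod\mathcal U)$. A simple eigenvalue is locally an analytic function of $\chi$. So for small $t\ne0$,

$$\operatorname{rank}d\chi_H\ge\operatorname{rank}\partial_p\Phi(t,p).\tag{4}$$

The same holds when the maps $\Phi$ of several admissible cubes are stacked.

### A.2 Polynomials on the Cube

**Lemma 1.** *If an affine function $\ell$ involves at least $2m+1$ variables and $0\ne f\in\mathcal P_m$, then $\deg(\ell f)=\deg f+1$.*

*Proof.* Let $B$ be the set of variables of $\ell$. Group the top-degree monomials of $f$ by their part outside $B$. After rescaling coordinates, the degree-raising part of multiplication by $\ell$ acts on each group as the inclusion matrix from $j$-subsets to $(j+1)$-subsets of $B$, for some $j\le m$. This matrix is injective when $|B|\ge2j+1$ (Gottlieb, 1966). ∎

Call affine functions *spread* if their linear parts stay linearly independent after any six variables are deleted.

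**Lemma 2.** *Let $a,b,\ell$ be spread, and let $a',b',h$ be affine.*

1. *If $aa'+bb'=\ell h$ on the cube, then $(a',b')=\theta(b,-a)+(\beta,\beta')\ell$ for some constants $\theta,\beta,\beta'$.*
2. *If all functions are real, $\tau\geq 0$, and $a'^2+b'^2=\tau^2(a^2+b^2)+\ell h$ on the cube, then $(a',b')=\tau\,O(a,b)+(\beta,\beta')\ell$ with $O\in\mathrm O(2)$. For $\tau=0$, only $\ell$ needs to be spread.*

*Proof.* Homogenize with $x_0$. A quadratic form that vanishes on all sign vectors equals $\sum_kc_kx_k^2$ with $\sum_kc_k=0$. In both cases the difference of the two sides has rank at most six, so at most six $c_k$ are nonzero. By spreadness, the corresponding coordinates take arbitrary values on the subspace $a=b=\ell=0$.

Restricting to that subspace gives $c=0$ in the first case. In the second it gives $c_k\ge0$ for all $k$, and hence again $c=0$. So the identities hold as polynomials. On $\ker\ell$ the forms $a,b$ are independent, and the identities read $aa'+bb'=0$ and $a'^2+b'^2=\tau^2(a^2+b^2)$. Both conclusions follow. For $\tau=0$, omit $a$ and $b$ throughout. ∎

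### A.3 Separation on a Sparse Graph

**The graph.** The 79 integers $2\cdot79^2+158k+(k^2\bmod79)$, for $0\le k<79$, form a set $D$ whose pairwise sums are distinct (Erdős & Turán, 1941). They lie in $[2\cdot79^2,4\cdot79^2)$. Identify $\{0,\dots,n\}$ with $\mathbb Z_{n+1}$ and put $N^+(i)=i\pm D$. Since $n+1>16\cdot79^2$, every nonzero residue is a difference of elements of $\pm D$ in at most two ways. Thus

$$|N^+(i)\cap N^+(j)|\le2\qquad(i\ne j).\tag{5}$$

Let $\mathcal G$ be the circulant graph generated by the first 26 elements of $D$, and let $N(i)\subset N^+(i)$ be its neighborhoods. It has degree 52, and it is connected because its first two generators are coprime. A connected vertex-transitive graph has no cut vertex, and its edge connectivity equals its degree (Godsil & Royle, 2001).

**The perturbation.** Choose four disjoint blocks of 12 further elements of $D$. Translate them by $i$ and delete the vertex $0$, obtaining sets $A_i^1,A_i^2,B_i^1,B_i^2$. We call their elements the *probes* of $i$. No two vertices are probes of each other.

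For $\omega\in\mathbb C^2$ and $s\in\{\pm1\}^n$, let $W^{\omega,s}$ be the single-flip operator with

$$a_i=\sum_{\nu=1,2}\omega_\nu\sum_{u\in A_i^\nu}x_u,\qquad b_i=s_i\sum_{\nu=1,2}\omega_\nu\sum_{u\in B_i^\nu}x_u .$$

We omit $\omega$ when it is $(1,0)$, and omit $s$ when all its entries are $+1$.

**Lemma 3.** *Let $J$ be supported on the edges of $\mathcal G$ and vanish on at most one of them. Let $\Omega$ be admissible and $\omega\ne0$.*

1. *If $\sum_{i=0}^nf_i/\ell_i^3=0$ with $f_i\in\mathcal P_5$, then every $f_i/\ell_i^3$ lies in $\mathcal P_2$.*
2. *Suppose that, for functions $c_{ij}$ of $x_ix_j$,*
$$\sum_{1\le i<j}L_{ij}(W^{\omega,s},\Gamma_{ij})+\sum_{0\le i<j}\frac{c_{ij}}{\Delta_{ij}}\tag{6}$$
*lies in $\mathcal U$. Then $\Gamma_{ij}=0$ whenever $x_i$ and $x_j$ are free in $\Omega$.*
3. *Suppose also that the edge weights are generic, $\Omega$ is the full cube, and $\omega=(1,0)$. Then all $c_{ij}$ in part 2 vanish as well. If $s$ is not constant, then $\sum_{i<j}L_{ij}(W,Y_iY_j)$ is not congruent modulo $\mathcal U$ to any function of the form (6).*

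*Proof.* **Part 1.** Every character of $f_i/\ell_i^3$ has at most five variables outside $N(i)$. It must also occur in some $f_j/\ell_j^3$ with $j\ne i$. By (5), it has at most $5+5+2=12$ variables. Each $\ell_i$ involves at least 46 free variables, so three applications of Lemma 1 give $\deg(f_i/\ell_i^3)\le2$.

**Part 2.** Fix a pair $i,j$. Call a function *$m$-light* if each of its characters has at most $m$ variables in $N(i)$, or at most $m$ variables in $N(j)$.

The characters of the terms of a pair $k,l$ have at most four variables outside $N(k)\cup N(l)$. By (5), the terms of every pair other than $i,j$ are 8-light, and so are all elements of $\mathcal U$. Hence $L_{ij}+c_{ij}/\Delta_{ij}$ is 8-light.

Fix $\sigma,\tau\in\{X,Y\}$. Choose a free probe $u$ of $i$ that multiplies $\sigma_i$ with nonzero coefficient and lies outside $N^+(j)\cup\{j\}$. This excludes at most eight of twelve candidates. Choose $v$ for $j$ and $\tau$ in the same way.

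Take the coefficient of $x_ux_v$. Then fix all remaining variables except the neighbors of exactly one of $i,j$, and fix $x_i,x_j$ in any case. These operations preserve lightness and remove $c_{ij}/\Delta_{ij}$. Up to the two nonzero probe coefficients, the result is

$$f=\alpha_+\frac{\Delta_i+\Delta_j}{\Delta_i\Delta_j\Delta_{ij}}+\alpha_-\frac1{\Delta_i\Delta_j},$$

where $\alpha_+=\langle x|\Gamma_{ij}\sigma_i\tau_j+\sigma_i\tau_j\Gamma_{ij}|x\rangle$ and $\alpha_-=\langle x|\tau_j\Gamma_{ij}\sigma_i+\sigma_i\Gamma_{ij}\tau_j|x\rangle$.

Let $\gamma$ be the coefficient of $\sigma_i\tau_j$ in $\Gamma_{ij}$. Let $\gamma^\perp$ be the coefficient of the product with $X$ and $Y$ exchanged at both sites. The Pauli relations give

$$\alpha_\pm=2\gamma\pm2\varsigma\gamma^\perp x_ix_j,\tag{7}$$

where $\varsigma$ is a sign depending only on $\sigma,\tau$.

The gaps $\Delta_i$ and $\Delta_j$ are now affine in disjoint sets of at least 43 variables. By Lemma 1 their reciprocals have degree at least 10. Therefore $1/(\Delta_i\Delta_j)$ is not 9-light.

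If $J_{ij}=0$, then $f=4\gamma/(\Delta_i\Delta_j)$, and so $\gamma=0$. Otherwise, consider the 9-light function

$$\Delta_{ij}f=(\alpha_++\alpha_-)\Big(\frac1{\Delta_i}+\frac1{\Delta_j}\Big)-\frac{4J_{ij}x_ix_j\,\alpha_-}{\Delta_i\Delta_j}.$$

It forces $\alpha_-=0$ for both values of $x_ix_j$, and again $\gamma=0$. Since $\sigma,\tau$ were arbitrary, $\Gamma_{ij}=0$.

**Part 3.** By part 2 and its proof, each $c_{ij}/\Delta_{ij}$ is 8-light. Choose nine free neighbors private to $i$ and nine private to $j$, other than $i,j$ themselves, and fix all other variables. The top Fourier coefficient of $1/\Delta_{ij}$ is then a signed sum of reciprocals of pairwise nonproportional linear forms in the edge weights. It is nonzero for generic weights, so $c_{ij}=0$.

If $s$ is not constant, choose an edge $ij$ of $\mathcal G-0$ with $s_is_j=-1$. Suppose the stated congruence holds, and apply the argument of part 2 to the difference of the two functions. Its total coefficient $\alpha_-$ must vanish. Let $\gamma_{YY}$ be the coefficient of $Y_iY_j$ in $\Gamma_{ij}$. By (7), the choice $\sigma=\tau=X$ gives $\gamma_{YY}=1$, while $\sigma=\tau=Y$ gives $s_is_j\gamma_{YY}=1$. This is a contradiction. ∎

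Part 1 and Lemma 1 have the following consequence, for $f_i\in\mathcal P_2$:

$$\sum_if_i/\Delta_i\in\mathcal P_2\quad\Longrightarrow\quad f_i\in\ell_i\,\mathcal P_1\ \text{ for every }i.\tag{8}$$

Indeed, part 1 gives $f_i/\Delta_i\in\mathcal P_2$. Thus $f_i\in\ell_i\mathcal P_3$, and Lemma 1 lowers the degree of the cofactor.

### A.4 Proof of Theorem 1

We use standard facts about semialgebraic sets and their dimensions (Bochnak et al., 1998).

**Step 1: Continuous symmetries.** Let $\Sigma_0$ be the closed set of $H\in\mathcal S$ that commute with a nonzero real combination $K$ of the $\sigma_i$. Up to $G$, we have $K=\sum_i\kappa_iZ_i$ with $\kappa_1\ne0$.

Products of the $Z_i$ and the raising and lowering operators $\sigma_i^\pm$ form an eigenbasis of $[K,\cdot]$ on $\mathcal S_{\mathbb C}$. The eigenvalue is nonzero on $\sigma_1^\pm$, on $\sigma_1^\pm Z_j$, and on at least two of the four products $\sigma_1^\pm\sigma_j^\pm$ for each $j$. So $\Sigma_0$ is the $G$-orbit of finitely many subspaces of dimension at most $d-(4n-2)$. It follows that

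$$\dim\Sigma_0\le d-2,\qquad\dim\chi(\Sigma_0)\le r-2 .$$

Outside $\Sigma_0$, orbits have dimension $3n$. By density, $\operatorname{rank}d\chi\le r$ everywhere.

**Step 2: A plane of classical models.** Consider the hyperplanes $\sum_f\epsilon_fJ_f=0$, where $f$ ranges over the edges of $\mathcal G$ and $\epsilon$ is a nonzero vector with entries in $\{0,\pm1\}$. Choose a two-dimensional complex subspace of edge weights in which every nonzero point lies on at most one of these hyperplanes. Fix such a point $J$. At most one of its edge weights vanishes.

We claim that $J$ has three admissible cubes with disjoint sets of fixed variables. If $E_J$ has simple spectrum, take the full cube three times.

Otherwise, let $\epsilon$ define the hyperplane containing $J$, and write $x_f=x_ix_j$ for $f=ij$. An equality $E_J(x)=E_J(y)$ says that $\sum_f x_fJ_f=0$ over the cut between the spins where $x,y$ agree and those where they differ. Hence the support of $\epsilon$ is a cut. Moreover, every $x$ with a repeated eigenvalue satisfies $x_fx_{f'}=\epsilon_f\epsilon_{f'}$ for all $f,f'$ in this cut.

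The cut has at least 52 edges, so it contains a star or a matching with six edges. Split these into three pairs $f,f'$. For each pair, fix the spins in the symmetric difference of $f$ and $f'$ so that $x_fx_{f'}=-\epsilon_f\epsilon_{f'}$. This proves the claim.

**Step 3: Full rank nearby.** Stack the maps $\Phi$ of the three cubes, and let $|\omega|=1$. Let $(\delta V,\delta e,\delta\Gamma)$ lie in the kernel of $\partial_p\Phi$ at $t=0$, $p=(W^\omega,0,0)$.

On each cube, $a_i,b_i,\ell_i$ have disjoint supports of at least seven free variables, so they are spread. By (2), (8) and Lemma 2,

$$(\delta a_i,\delta b_i)=\theta_i(b_i,-a_i)+(\beta_i,\beta_i')\ell_i\tag{9}$$

on that cube.

Suppose the $3n$ constants of the first cube vanish. Comparing coefficients of variables that are free in both of the first two cubes shows that the constants of the second vanish too. Each variable is free in one of the two, so $\delta V=0$.

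Then $\delta e$ vanishes on all three cubes. Every pair of variables is free in one of them, so $\delta e=0$. For the same reason, (3) and Lemma 3(2) give $\delta\Gamma=0$. The kernel therefore has dimension at most $3n$.

By (4) and compactness of the sphere $|\omega|=1$, the map $d\chi$ has rank $r$ at $E_J+W^\omega$ for all sufficiently small $\omega\ne0$.

**Step 4: No hypersurface.** The set $\Sigma_1=\{H\in\mathcal S_{\mathbb C}:\operatorname{rank}d\chi_H<r\}$ is an algebraic cone, and it is a proper subset by Step 3. Suppose it contains the zero set of a nonconstant homogeneous polynomial $P$.

Then $P(E_J)=0$ for some nonzero $J$ in our plane. A polynomial on $\mathbb C^2$ has no isolated zeros, so $P(E_J+W^\omega)=0$ for arbitrarily small $\omega\ne0$. This contradicts Step 3. Hence $\Sigma_1$ has codimension at least two, and so does its set of real points.

**Step 5: Isospectral models.** The non-regular models form the closed set $\Sigma=\Sigma_0\cup(\Sigma_1\cap\mathcal S)$. On $\Sigma\setminus\Sigma_0$, the fibers of $\chi$ contain orbits of dimension $3n$. Together with Step 1, this gives $\dim\chi(\Sigma)\le r-2$.

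On the regular set, the fibers have dimension exactly $3n$. Thus $\chi^{-1}(\chi(\Sigma))$ is semialgebraic of dimension at most $d-2$. It is closed because the coordinate $\operatorname{tr}H^2$ makes $\chi$ proper on $\mathcal S$. ∎

### A.5 Proof of Proposition 1

Near a regular $H$, the map $\chi$ has constant rank. Its local image is an $r$-dimensional real-analytic manifold, whose germ we denote by $M_H$. Its local fibers are connected and have dimension $3n$, and orbits are open in them. Hence:

$$\text{isospectral models sufficiently near a regular model are equivalent under }G.\tag{10}$$

By (10) and properness, a regular identifiable model has a neighborhood of identifiable models.

Let $\mathcal S^\circ$ be the complement of the set in Theorem 1. It is open, dense and connected, and it contains all competitors of its elements. Let $\mathcal A$ be the set of $H\in\mathcal S^\circ$ that have an isospectral $H'\notin G\cdot H$ with $M_{H'}=M_H$.

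The set $\mathcal A$ is open, since $\chi$ is a submersion onto the common manifold at both points and inequivalence is an open condition.

It is also closed in $\mathcal S^\circ$. Let $H_k\in\mathcal A$ converge to $H\in\mathcal S^\circ$. Along a subsequence, their partners $H_k'$ converge to a regular $H'$ isospectral to $H$. By (10), $H'\notin G\cdot H$. The analytic equations of $M_{H'}$ vanish on a nonempty open subset of a small connected representative of $M_H$, and hence on all of it. The dimensions agree, so $M_H=M_{H'}$.

Since $\mathcal A$ misses an open set of identifiable models, it is empty.

The non-identifiable models form a semialgebraic set. If this set had interior, semialgebraic choice would give an inequivalent competitor $H'$ depending continuously on $H$ in some open subset of $\mathcal S^\circ$. Then $M_H\subseteq M_{H'}$, so the germs would be equal and $H\in\mathcal A$. The set therefore has empty interior. Together with the non-regular models, it lies in a proper algebraic subset. ∎

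### A.6 Proof of Proposition 2

Use the inner product $2^{-n}\operatorname{tr}AB$, in which Pauli products are orthonormal. Let $H_*$ be the classical model with all $J_{ij}=1$:

$$H_*(x)=\tfrac12\Big(\sum_{i=0}^nx_i\Big)^2-\tfrac{n+1}2 .$$

Its eigenspaces are indexed by the number of spins in the minority, which we call the *level*. Level 0 is the top eigenvector $|\mathbf 1\rangle$. Moreover, $\lambda_{\max}(H_*)=\|H_*\|^2=\binom{n+1}2$.

**Step 1: $H_*$ is identifiable.** In any state, the squared expectations of pairwise anticommuting Pauli products sum to at most one. The nine products $X_1\sigma_2,\ Y_1\sigma_3,\ Z_1\sigma_4$ anticommute. Averaging over relabelings of qubits and axes shows that the squared expectations of all two-qubit products sum to at most $\binom n2$. The corresponding one-qubit sum is at most $n$, with equality only for pure product states.

Let $H'=\sum_Ph_PP$ be isospectral to $H_*$. In its top eigenvector,

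$$\tbinom{n+1}2=\sum_Ph_P\langle P\rangle\le\|H'\|\Big(\sum_P\langle P\rangle^2\Big)^{1/2}\le\tbinom{n+1}2 .$$

So that vector is a product state and $h_P=\langle P\rangle$. Rotating it to $|\mathbf 1\rangle$ turns $H'$ into $H_*$.

**Step 2: Competitors conserve magnetization.** Let $E$ be classical and close to $H_*$, and let $H'$ be isospectral to it. By Step 1 and compactness, we may assume that $H'$ is close to $H_*$. The gap between levels 0 and 1 is nonzero. The implicit function theorem therefore gives small single-qubit rotations after which $\langle\mathbf 1^i|H'|\mathbf 1\rangle=0$ for $1\le i\le n$.

Write $H'=B+C$, where $B$ is the orthogonal projection of $H'$ onto the operators commuting with $M=\sum_iZ_i$. Consider

$$\Psi(H)=\lambda_{\max}(H)-2^{-n}\,\lambda(H_*)\cdot\lambda(H).$$

This function is analytic near $H_*$, since it depends only on sums of eigenvalues over separated clusters. Because $B$ preserves the levels,

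$$\Psi(B)=\langle\mathbf 1|B|\mathbf 1\rangle-2^{-n}\operatorname{tr}(H_*B)=0 .$$

The derivative of $\Psi$ at $B$ in the direction $C$ also vanishes, by invariance under the rotations generated by $M$.

Let $c_{ij}=\langle\mathbf 1^{ij}|C|\mathbf 1\rangle$. By second-order perturbation theory, the quadratic term of $\Psi(H_*+C)$ is

$$\sum_{i<j}\frac{|c_{ij}|^2}{4n-4}\;-\;2^{-n}\!\!\sum_{\{x,y\}:\,H_*(x)\ne H_*(y)}\!\!|\langle x|C|y\rangle|^2 .$$

Each $c_{ij}$ occurs on $2^{n-2}$ pairs $\{x,y\}$, and at least half of them join different levels. So it contributes at least $|c_{ij}|^2/8$ to the subtracted term. The amplitude of a single flip $i$ is affine in the other spins. Unless it is zero, it cannot vanish at all $x$ with $\sum_{j\ne i}x_j\ne0$.

The form is thus negative definite on the allowed $C$, and remains so for $B$ near $H_*$. Since $\Psi(H')=\Psi(E)=0$, we get $C=0$. Therefore

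$$H'=E'+T,\qquad T=\sum_{i<j}(t_{ij}\sigma_i^+\sigma_j^-+\bar t_{ij}\sigma_i^-\sigma_j^+),$$

with $E'$ classical. The spectra of $H'$ and $E$ agree level by level.

**Step 3: Zero row sums.** Let $E_0=H_*+E_\theta$, where $\theta$ is small and generic subject to $\sum_j\theta_{ij}=0$ for all $i$. On a state with minority set $I$, we have $E_\theta=4\sum_{\{i,j\}\subset I}\theta_{ij}$.

A linear form that vanishes on all such $\theta$ has coefficients $f_i+f_j$. If it involves at most six pairs, then at least three vertices are untouched, which forces $f=0$. So distinct sets of at most three pairs have distinct $\theta$-sums. In particular, the eigenvalues of $E_0$ in levels 0, 2 and 3 are simple.

Let $E'+T$ be a competitor of $E_0$ as in Step 2, and write $E'=H_*+E_{\theta'}$.

- The competitor is scalar on level 1, where the $t_{ij}$ are off-diagonal entries. Hence $T=0$.
- Levels 0 and 1 show that $\theta'$ has zero row sums.
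- Level 2 shows that $\theta'$ arises from $\theta$ by a permutation of pairs.
- Level 3 shows that this permutation maps triangles to triangles.

The permutation is therefore an automorphism of the line graph of the complete graph. On at least five vertices, every such automorphism comes from a vertex permutation (Whitney, 1932).

**Step 4: An open set.** Let $E$ be classical and close to $E_0$. By Step 3 and compactness, a competitor $E'+T$ as in Step 2 is close to a permuted copy of $E_0$. Let $E''$ be $E'$ with this permutation undone.

Perturbation of simple eigenvalues gives $E''-E=O(\|T\|^2)$ on levels 0, 2 and 3. A quadratic set function is determined by its values on sets of sizes 0, 2 and 3. So the same bound holds on all states.

Let $\mu$ be the value of $E_0$ on level 1. Comparing squared deviations of the eigenvalues in that level gives

$$2\sum_{i<j}|t_{ij}|^2=\sum_{x\in\text{level }1}\big[(E(x)-\mu)^2-(E''(x)-\mu)^2\big]\le O\big(\|E-E_0\|\,\|T\|^2\big).$$

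For $E$ close enough to $E_0$, this forces $T=0$, and then $E''=E$. ∎

### A.7 Proof of Proposition 3

**Step 1: Choice of the model.** Work on the full cube with $\omega=(1,0)$. We first transfer Lemma 3 from sparse to generic $J$.

For every $J$ with simple spectrum, the kernel of $(f_i)\mapsto\sum_if_i/\ell_i^3$ contains all tuples $(h_i\ell_i^3)$ with $h_i\in\mathcal P_2$ and $\sum_ih_i=0$. Their dimension does not depend on $J$. Lemma 3(1) says that at a generic $J$ supported on $\mathcal G$ there are no other relations. So $\dim\mathcal U$ is maximal there.

Fix spanning functions that form a basis of $\mathcal U$ at this sparse point. The conclusions of Lemma 3, for all $s$, then follow from the nonvanishing of finitely many minors that are rational in $J$. They therefore hold for all $J$ outside a proper algebraic subset.

Choose such a real $J$ in the open set of Proposition 2, with simple spectrum and all $J_{ij}\ne0$. Then (8) holds. Every $\ell_i$ is spread, and so are the triples $a_i,b_i,\ell_i$ of $W$. Define

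$$H_t=E_J+tW+t^2\sum_{i<j}Y_iY_j ,$$

and call its parameter in (1) $p_*$.

**Step 2: Local uniqueness.** Choose $u_i\in A_i^1$. Let $\mathcal T$ be the subspace of parameters in which $a_i,b_i$ have no constant term and $b_i$ has no $x_{u_i}$ term. It has dimension $r$ and contains $p_*$.

The derivative $\partial_p\Phi(0,p_*)$ is injective on $\mathcal T$. Indeed, a kernel vector satisfies (9), and the conditions defining $\mathcal T$ force $\beta_i=\beta_i'=\theta_i=0$. Then $\delta e=0$ by (2), and $\delta\Gamma=0$ by Lemma 3(2). Consequently, $\Phi(t,\cdot)$ is injective on a fixed neighborhood of $p_*$ in $\mathcal T$ for all small $t$.

By (4), $d\chi$ has rank $r$ at $H_t$ for small $t>0$. Suppose a combination $K$ of the $\sigma_i$ commutes with $H_t$. It then commutes with the one-qubit part $\sum_iJ_{0i}Z_i$, so $K=\sum_i\kappa_iZ_i$. The coefficient of $Y_iZ_{u_i}$ in $[K,H_t]$ gives $\kappa_i=0$. Thus $H_t$ is regular.

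**Step 3: The scale of a competitor.** Suppose that, along a sequence $t\to0$, there are isospectral $H_t'\notin G\cdot H_t$. We pass to subsequences freely. By Proposition 2, we may assume $H_t'\to E_{\pi J}$.

Relabel the competitor's spins so that this limit is $E_J$. Its reference spin is now some $g\in\{0,\dots,n\}$, and Appendix A.1 applies with flips of the spins other than $g$. If $g=0$, the relabeling is a permutation of qubits.

By small rotations, align the one-qubit terms of $H'_t$ with the $Z$ axes. The single-flip forms $a_i',b_i'$ then have no $x_g$ term. Write

$$H_t'=E_J+t'V'+t'^2(e'+\Gamma'),$$

where $t'$ is the least number $\ge t$ for which $\|V'\|\le1$ and $\|e'+\Gamma'\|\le1$. Then $t'\to0$. We may assume that the parameters converge and that $t/t'\to\tau\in[0,1]$.

Suppose $\tau=0$. The limit parameter is then nonzero, and its value under $\Phi(0,\cdot)$ is zero. By (8) and Lemma 2, $a_i'$ and $b_i'$ are multiples of $\ell_i$. They have no $x_g$ term, so $V'=0$, and then $e'=0$. Now (3) and Lemma 3(3) give $\langle x|\Gamma_{ij}'^2|x\rangle=0$ for all $x$. Since $\Gamma'_{ij}$ is Hermitian, $\Gamma'=0$, a contradiction.

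So $\tau>0$. We may therefore take $t'=t$, with parameters $p_t'$ converging to some $p'$, and

$$\Phi(0,p')=\Phi(0,p_*).$$

**Step 4: The limit of a competitor.** Put $q_0=0$ and $q_g'=0$. By (2) and (8), $q_i'-q_i\in\ell_i\mathcal P_1$ for every $i$. If $g\ne0$, Lemma 2(2) at $i=g$ makes $a_g,b_g,\ell_g$ linearly dependent, which is false. Hence $g=0$.

The same lemma, with the absence of constant terms, gives $(a_i',b_i')=O_i(a_i,b_i)$ for some $O_i\in\mathrm O(2)$. After fixed rotations about the $Z$ axes, $V'=W^s$ for a sign vector $s$. It follows that $e'=0$.

We next check that $R_{ij}(W^s)=R_{ij}(W)$. One of the two vertices, say $j$, is not a probe of the other. A walk around the square $x,x^i,x^{ij},x^j$ and its reverse then have total numerator

$$2q_i(x)\big[a_j(x^i)a_j(x)+b_j(x^i)b_j(x)\big],$$

which does not depend on $s$. All other numerators in $R_{ij}$ are products of values of $q_i$ and $q_j$.

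Thus (3) shows that $\sum_{i<j}L_{ij}(W,Y_iY_j)$ is congruent modulo $\mathcal U$ to a function of the form (6). By Lemma 3(3), $s$ is constant. Transposition changes the sign of every $Y_i$, so we may assume $V'=W$. Lemma 3(2) then gives $\Gamma_{ij}'=Y_iY_j$. Hence $p_t'\to p_*$.

**Step 5: Conclusion.** Further rotations about the $Z$ axes, by angles tending to zero, put $p_t'$ in $\mathcal T$. Since $\Phi(t,p_t')=\Phi(t,p_*)$, Step 2 gives $H_t'=H_t$ for small $t$. Every transformation we applied belongs to $G$, which contradicts the choice of $H_t'$. So $H_t$ is regular and identifiable for all small $t>0$. ∎

### A.8 Proofs of Theorem 2 and Corollary 1

By Propositions 1 and 3, every $H$ outside a proper algebraic subset is regular and identifiable. Fix such an $H$. We verify the inequality in three regions.

- **Near the orbit.** Here $H'$ is equivalent to $H+v$, with $v$ small and normal to the orbit. The derivative $d\chi_H$ is injective on the normal space, and $\chi$ is a polynomial in the eigenvalues. Hence $\|v\|=O(\|\lambda(H')-\lambda(H)\|)$.
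- **On a compact set away from the orbit.** Identifiability bounds $\|\lambda(H')-\lambda(H)\|$ from below.
- **For large $H'$.** The inequality follows because $\|\lambda(H')\|$ is proportional to $\|H'\|$.

This proves Theorem 2.

The empirical Young diagram estimate of the sorted eigenvalues $p$ of a $2^n$-dimensional state satisfies $\mathbb E\|\hat p-p\|_2^2\le2^n/m$ (O'Donnell & Wright, 2016). Since $\rho$ has full rank and $H$ is traceless, $\|\hat\lambda-\lambda(H)\|=O_P(m^{-1/2})$. Minimality gives $\|\lambda(\hat H)-\lambda(H)\|\le2\|\hat\lambda-\lambda(H)\|$, and Theorem 2 proves the corollary. ∎

## B Supplementary Discussions

### B.1 Further Comparison with Related Works

**Locality from the spectrum.** The closest work is Cotler et al. (2019). The problem, the equivalence $G$, and the strategy of reducing to one example are theirs. Our contribution differs in two ways.

- **Existence of the example.** Their general theorems assume an example, and their examples are numerical. Proposition 3 constructs one for every large $n$, against all pairwise competitors.
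- **The reduction.** Proposition 1 is proved here and does not rely on their theorems. It needs only Hermitian competitors to be excluded, which lets us use the inequalities of Appendix A.6. Theorem 1 is what makes this sufficient.

**Hamiltonian learning.** Anshu et al. (2021) and Bakshi et al. (2024) obtain far better complexity guarantees when the qubits are known. In our setting the learner does not know which observables are local.

### B.2 Origins of the Proof Techniques

The bound $\binom n2$ on two-qubit correlations in Appendix A.6 is known (Wyderka & Gühne, 2020), as is its proof by averaging anticommuting products (Anschuetz et al., 2024). Recovering a vertex permutation from unlabeled pairwise data parallels Boutin & Kemper (2004). Removing a set of codimension two to compare fibers across a parameter space is familiar from rigidity theory (Gortler et al., 2010). The reference spin is the standard ghost spin of statistical mechanics.
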